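# The Price of Variance-Proportional Sampling in Fixed-Budget Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to adapt best-arm identification to heterogeneous noise is to pull the arms in proportion to their reward variances, which is the G-optimal design. We determine the cost of following this design when the variances are unknown. Suppose that an algorithm with budget $n$ must come within $w$ pulls of the design on all Gaussian instances, where $\sqrt n\log^2 n\le w=o(n)$. Then, on every instance with a unique best arm, the smallest achievable mistake probability is $(w/n)^{(1+o(1))w/2}$. One algorithm, VarFloor, attains this rate everywhere. When $w/n$ is a small enough constant, its error exponent is exactly optimal on an explicit open set of instances, for any number of arms $K$. The usual remedy of mixing in uniform exploration loses a factor of $K-1$ in the exponent. We also show that the exponential error bound stated for SHAdaVar by Lalitha et al. (2023) does not hold, and we find the best bound of that form up to a factor of $4$ in the exponent.

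## 1 Introduction

In *fixed-budget best-arm identification (BAI)*, an agent spends $n$ pulls on a bandit with $K$ arms and then names the arm that it believes has the highest mean (Audibert et al., 2010). When the reward variances differ, the agent may pull each arm in proportion to its variance. This allocation is the *G-optimal design* (Pukelsheim, 1993). It minimizes the largest variance among the $K$ mean estimates.

Take the movie test that motivates Lalitha et al. (2023). The experimenter wants a winner, and may also want to report all ratings with a common margin of error. With known variances, the G-optimal design serves both purposes. Their algorithm SHVar runs it in each stage of sequential halving (Karnin et al., 2013). Their second algorithm, SHAdaVar, learns the design from upper confidence bounds on the variances. Its stated error bound is exponentially small in $n$, which suggests that the design can be learned almost for free.

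There is an obstacle. A noisy arm can return a few nearly equal rewards by chance. An algorithm that follows the design then stops pulling that arm and never learns that it was misled. Wu and Zhou (2018) and Li and Wan (2026) showed that this effect rules out exponential error decay under exact tracking of related allocations. To our knowledge, the optimal trade-off between following the design and finding the best arm was not known.

We find this trade-off. Call an algorithm $(1-\varepsilon)$-efficient if it gives every arm at least a $1-\varepsilon$ fraction of its G-optimal number of pulls. We make the following contributions.

- We prove matching lower and upper bounds. As $\varepsilon\to0$, the optimal mistake probability $p_n$ satisfies
$$\log\frac1{p_n}=\frac{\varepsilon n}{2}\left(\log\frac1\varepsilon+\log\log\frac1\varepsilon+O(1)\right).$$
The gaps, the variances, and $K$ enter only the third term. The upper bound is attained by a new algorithm, VarFloor.
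- We identify the third term when $K=2$, and when the gap of the least noisy arm is at most $0.83$ of its standard deviation. On each such instance, VarFloor has *exactly* the optimal error exponent for all small constant $\varepsilon$.
- For every constant $\varepsilon$, we determine within a factor of $4$ the best exponent proportional to $\Delta_{\min}^2/\sigma_{\max}^2$, the form stated for SHAdaVar. We also show that SHAdaVar errs with probability at least $\exp[-20\log^2n]$ under a tuning that its theorem allows.

Section 2 defines the problem, Section 3 presents VarFloor, and Section 4 gives the main results. Section 5 applies the lower bounds to existing algorithms. Sections 6 and 7 discuss related work and open questions.

## 2 Setting

There are $K\ge2$ arms, and $[K]=\{1,\dots,K\}$. In an *instance* $\nu$, arm $i$ has an independent stream of i.i.d. $\mathcal N(\mu_i,\sigma_i^2)$ rewards with $\sigma_i>0$. All means and variances are unknown. An algorithm makes $n$ adaptive pulls, $N_i$ of them on arm $i$, and returns an arm $\hat I$.

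We bound the *mistake probability* $p_n=\mathbb P_\nu(\hat I\ne1)$ on instances with a unique best arm, labeled $1$. The gaps are $\Delta_i=\mu_1-\mu_i$ for $i\neq1$, and $\Delta_1=\Delta_{\min}=\min_{i\ne1}\Delta_i$. Let $S=\sum_i\sigma_i^2$ and $\sigma^2_{\max}=\max_i\sigma_i^2$. For a positive vector $u$, let $\lambda_i(u)=u_i/\sum_ju_j$. Logarithms are natural unless a base is shown. In asymptotic statements, $K$ and $\nu$ are fixed.

The G-optimal design minimizes $\max_i\sigma_i^2/N_i$. It has $N_i=n\sigma_i^2/S$ and value $S/n$.

**Efficiency.** For $\varepsilon\in(0,1)$, an algorithm is *$(1-\varepsilon)$-efficient* if, on every instance, with probability at least $3/4$,
$$N_i\ge(1-\varepsilon)\,n\,\sigma_i^2/S\quad\text{for all }i\in[K].\tag{1}$$
Equivalently, its allocation is at least as good as the G-optimal design with $w=\varepsilon n$ fewer pulls. By Markov's inequality, it suffices that $\mathbb E[\max_i\sigma_i^2/N_i]\le(1+\varepsilon/4)S/n$. In asymptotic statements, we require efficiency for all large $n$, and $\varepsilon$ may depend on $n$.

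**Consistency.** An algorithm is *consistent* if, for all $\Delta,s>0$, the probability that $\mu_{\hat I}\le\max_i\mu_i-\Delta$ tends to zero uniformly over instances with $\sigma^2_{\max}\le s$. This excludes algorithms that simply guess an arm. Both definitions cover instances with tied means.

With known variances there is no trade-off. Up to rounding, the G-optimal design has $\varepsilon=0$ and $p_n\le K\exp[-n\Delta_{\min}^2/(4S)]$.

## 3 Algorithm

Like SHAdaVar, our algorithm pulls the arm with the largest ratio of an overestimated variance to its number of pulls. It differs in how it overestimates. The whole allowance of $\varepsilon n$ pulls goes to the arms that look least noisy.

### 3.1 Floored Design

For a positive vector $u$, define
$$U^\varepsilon_i(u)=\max\{u_i,f(u)\},\qquad\text{where the floor }f(u)\text{ solves }\sum_iU_i^\varepsilon(u)=\frac{\sum_iu_i}{1-\varepsilon}.$$
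The *floored design* is $\omega_i^\varepsilon(u)=U_i^\varepsilon(u)/\sum_jU^\varepsilon_j(u)$. A single very quiet arm receives the whole allowance, and several quiet arms share it.

**Lemma 1.**

(a) The map $U^\varepsilon$ is nondecreasing in every coordinate, and $U^\varepsilon(cu)=cU^\varepsilon(u)$ for $c>0$.

(b) We have $\omega^\varepsilon_i(u)=\max\{(1-\varepsilon)\lambda_i(u),\theta\}$, where
$$\theta=\min_{\emptyset\ne Q\subseteq[K]}\frac{\varepsilon+(1-\varepsilon)\sum_{j\in Q}\lambda_j(u)}{|Q|}\ge\frac\varepsilon K.$$

(c) If $0<\varepsilon'\le\varepsilon$, then $\omega_i^{\varepsilon'}(u)\ge(\varepsilon'/\varepsilon)\,\omega_i^\varepsilon(u)$.

*Proof.* The floor solves $\sum_i(f-u_i)_+=\frac{\varepsilon}{1-\varepsilon}\sum_iu_i$. The left side equals $\max_Q\sum_{j\in Q}(f-u_j)$, so
$$f(u)=\min_{Q\ne\emptyset}\frac1{|Q|}\Big(\frac{\varepsilon}{1-\varepsilon}\sum_iu_i+\sum_{j\in Q}u_j\Big).$$
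This gives (a), and normalizing gives (b). Claim (c) follows from (b) because $1-\varepsilon'\ge1-\varepsilon$. ∎

### 3.2 Unknown Reward Variances

Let $n\geq 2$ and set
$$\ell=2\log n,\quad r=(\ell/n)^{1/4},\quad m=\lceil nr^2\rceil+1,\quad t_0=Km+1,\quad\rho=1+9r,\quad\varepsilon'=\varepsilon-12Kr^2 .$$
We assume that $\varepsilon'>0$, that is, $\varepsilon>12K\sqrt{2\log(n)/n}$. This implies $r\le1/4$, $m\le2nr^2$, $t_0<n$, and $2K/n\le1/4$.

Let $N_{t,i}$ and $\hat\sigma^2_{t,i}$ be the number of pulls and the unbiased sample variance of arm $i$ before round $t$. We use the confidence bound of Lalitha et al. (2023),
$$B_{t,i}=\frac{\hat\sigma_{t,i}^2}{1-2\sqrt{\ell/(N_{t,i}-1)}}.$$

> **Algorithm 1: VarFloor**
>
> **Input:** Budget $n$, allowance $\varepsilon$
>
> 1. Pull every arm $m$ times.
> 2. For $t=t_0,\dots,n$:
>    - If $B_{s,i}/B_{t_0,i}\in[1/\rho,\rho]$ for all arms $i$ and all $t_0\le s\le t$, pull $\arg\max_iU_i^{\varepsilon'}(B_t)/N_{t,i}$. We call such a round *greedy*.
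>    - Otherwise, pull arm $(t\bmod K)+1$.
>
> **Output:** The arm with the highest sample mean

Ties are broken by arm index. The test in step 2 fails when a variance estimate contradicts its initial value. The algorithm then abandons the design and pulls the arms equally. This is rare enough to preserve efficiency.

**Lemma 2.** On every instance, VarFloor satisfies (1) with probability at least $1-2K/n$.

*Proof.* If $X$ is $\chi^2$ with $k$ degrees of freedom, then each of the events $X\le k-2\sqrt{k\ell}$ and $X\ge k+2\sqrt{k\ell}+2\ell$ has probability at most $e^{-\ell}$ (Laurent and Massart, 2000). Also, $(1+2x+2x^2)/(1-2x)\le1+9x$ for $x\in[0,1/4]$. By a union bound over arms and sample sizes, with probability at least $1-2K/n$,
$$\sigma_i^2\le B_{t,i}\le\sigma_i^2\Big(1+9\sqrt{\ell/(N_{t,i}-1)}\Big)\le\rho\sigma_i^2\qquad\text{for all }i\text{ and }t\ge t_0 .$$
On this event, all rounds from $t_0$ on are greedy.

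Let $y_t=\min_iN_{t,i}/\sigma_i^2$ and $y=\min_iN_i/\sigma_i^2$, so that $y_t\le y$. Define $b_i(z)=\sigma_i^2z+13\sigma_i\sqrt{\ell z}$. Since $N_{t,i}-1\ge\sigma_i^2y_t/2$, we have $y_tB_{t,i}\le b_i(y_t)\le b_i(y)$.

If arm $j$ is pulled in round $t\geq t_0$, its index is at least $\max_i\sigma_i^2/N_{t,i}=1/y_t$. By Lemma 1(a),
$$N_{t,j}\le U_j^{\varepsilon'}(y_tB_t)\le U_j^{\varepsilon'}(b(y)).$$
Hence $N_j\le m+U_j^{\varepsilon'}(b(y))$ for every arm. Summing over $j$, and using the Cauchy–Schwarz inequality and $Sy\le n$, we get
$$(1-\varepsilon')(n-Km)\le\sum_ib_i(y)\le Sy+13\sqrt{K\ell n}\le Sy+10Knr^2 .$$
Thus $Sy\ge(1-\varepsilon')n-12Knr^2=(1-\varepsilon)n$, which is (1). ∎

## 4 Analysis

We prove a lower bound in Section 4.1 and an upper bound in Section 4.2. We show that they meet in Section 4.3, and treat worst-case bounds in Section 4.4.

Let $\nu'$ be a second instance, with means $\mu_i'$ and variances $u_i$. The Kullback–Leibler divergence of its arm $i$ from that of $\nu$ is
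$$d_i=h\Big(\frac{u_i}{\sigma_i^2}\Big)+\frac{(\mu_i'-\mu_i)^2}{2\sigma_i^2},\qquad h(x)=\frac{x-1-\log x}2 .$$
Let $\mathrm{Alt}$ be the set of all $\nu'$ with $\max_{j\ne1}\mu_j'\ge\mu_1'$. Define
$$G_\varepsilon(\nu')=(1-\varepsilon)\sum_i\lambda_i(u)d_i+\varepsilon\max_id_i,$$
$$\Gamma^+_\varepsilon=\inf_{\nu'\in\mathrm{Alt}}G_\varepsilon(\nu'),\qquad\Gamma^-_\varepsilon=\inf_{\nu'\in\mathrm{Alt}}\sum_i\omega_i^\varepsilon(u)\,d_i .$$
By Lemma 1(b), $\Gamma_\varepsilon^-\le\Gamma_\varepsilon^+$.

### 4.1 Lower Bound

**Theorem 3.** Suppose that a $(1-\varepsilon)$-efficient algorithm returns arm $1$ with probability at most $1/4$ on $\nu'$. Then on $\nu$,
$$p_n\ge\frac14\exp\big[-nG_\varepsilon(\nu')-2\sqrt{nv}\big],\qquad v=\max_i\Big[\frac12\Big(\frac{u_i}{\sigma_i^2}-1\Big)^2+\frac{u_i(\mu_i'-\mu_i)^2}{\sigma_i^4}\Big].$$
For constant $\varepsilon$, every consistent $(1-\varepsilon)$-efficient algorithm has $\limsup_n\frac1n\log\frac1{p_n}\le\Gamma^+_\varepsilon$.

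*Proof.* See Appendix A. Under $\nu'$, efficiency dictates all but $\varepsilon n$ of the pulls. At best, the rest go to the arm that reveals the most. ∎

The theorem allows sampling rules that depend on the means, randomization, and any final recommendation.

### 4.2 Error Bound of VarFloor

Let $\Gamma^{\rm unif}=\min_{j\ne1}\Delta_j^2/(2K(\sigma_1^2+\sigma_j^2))$ be the error exponent of uniform sampling.

**Theorem 4.** Let $\kappa=\rho^{-6}(\varepsilon'/\varepsilon)(1-t_0/n)(1-1/n)$, so that $\kappa=1-O(r+r^2/\varepsilon)$. VarFloor satisfies
$$p_n\le K(2n^2)^K\exp\big[-\kappa n\min\{\Gamma^-_\varepsilon,\Gamma^{\rm unif}\}\big].\tag2$$
Moreover, on every instance and for every $\Delta>0$,
$$\mathbb P\Big(\mu_{\hat I}\le\max_i\mu_i-\Delta\Big)\le K\exp\Big[-\kappa\,\varepsilon\,\frac{n\Delta^2}{4K\sigma_{\max}^2}\Big].\tag3$$

*Proof.* See Appendix B. Until the test fails, the allocation is nearly the floored design of the sample variances, even if they are far from the truth. Afterwards it is uniform. The exponents of the two periods add. ∎

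By (3), VarFloor is consistent whenever $\varepsilon\ge n^{-1/2}\log^2n$.

### 4.3 Optimal Trade-Off

Two parameters govern the comparison of the bounds:
$$H=\max_j\frac{S-\sigma_j^2}{\sigma_j^2}\exp\Big[-\frac{\Delta_j^2}{\sigma_j^2}\Big],\qquad H'=\max_{i\ne j}\frac{S-\sigma_i^2-\sigma_j^2}{2\sigma_i\sigma_j}.$$
The first corresponds to mistakes in which one arm looks quiet. The second covers mistakes in which several arms do.

We have $H>H'$ when $K=2$, because then $H'=0$. We also have $H>H'$ when a least noisy arm $j$ satisfies $\Delta_j^2\le\sigma_j^2\log2$, because then $H\ge(S-\sigma_j^2)/(2\sigma_j^2)>H'$.

**Lemma 5.** Let $\phi_\varepsilon(a)=\frac\varepsilon2\log\frac{\log(1/\varepsilon)}{a\varepsilon}$. As $\varepsilon\to0$,
$$\phi_\varepsilon(\max\{H,H'\})-o(\varepsilon)\le\Gamma_\varepsilon^-\le\Gamma_\varepsilon^+\le\phi_\varepsilon(H)+o(\varepsilon).$$
If $H>H'$, then $\Gamma_\varepsilon^-=\Gamma_\varepsilon^+$ for all sufficiently small $\varepsilon$.

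*Proof.* See Appendix C. ∎

Our main result follows.

**Theorem 6.** Fix an instance with a unique best arm.

(a) Let $\varepsilon\to0$ with $\varepsilon\ge n^{-1/2}\log^2n$. Every consistent $(1-\varepsilon)$-efficient algorithm has
$$p_n\ge\left(\frac{(H-o(1))\,\varepsilon}{\log(1/\varepsilon)}\right)^{\varepsilon n/2}.$$
VarFloor is consistent and $(1-\varepsilon)$-efficient, and has
$$p_n\le\left(\frac{(\max\{H,H'\}+o(1))\,\varepsilon}{\log(1/\varepsilon)}\right)^{\varepsilon n/2}.$$

(b) If $H>H'$, there is $\varepsilon_0>0$, depending on the instance, such that for every constant $\varepsilon<\varepsilon_0$, VarFloor has
$$\lim_{n\to\infty}\frac1n\log\frac1{p_n}=\Gamma^+_\varepsilon .$$
No consistent $(1-\varepsilon)$-efficient algorithm has a larger exponent on this instance.

*Proof.* See Appendix D. ∎

The dependence on the instance is unusual. With known variances, the exponent scales with the squared gaps and is limited by the noisiest arms. Here the gaps affect only the third term. When they are small, $H$ is determined by the *least* noisy arm, which is the easiest one to mistake for a noiseless arm.

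In part (b), the competing algorithm may be tailored to $\nu$, whereas VarFloor uses only $n$, $K$, and $\varepsilon$.

### 4.4 Worst-Case Bounds

Lalitha et al. (2023) state their bound for unknown variances in terms of $\Delta_{\min}^2/\sigma_{\max}^2$. The next theorem limits all bounds of this form, for any constant $\varepsilon$.

**Theorem 7.** Fix $\varepsilon\in(0,1)$ and $c>\varepsilon/(2(K-1))$. For every consistent $(1-\varepsilon)$-efficient algorithm, there is an instance on which $p_n\ge\exp[-cn\Delta_{\min}^2/\sigma_{\max}^2]$ for infinitely many $n$.

*Proof.* See Appendix E. When $K-1$ arms look quiet, they must share the allowance. ∎

By (3), VarFloor attains every $c<\varepsilon/(4K)$. The two thresholds differ by a factor of $2K/(K-1)\le4$. So the best exponent of this form is proportional to the efficiency that the algorithm *gives up*.

Theorem 7 also shows that exact optimality cannot hold on all instances at once. Every alternative moves some mean by at least $\Delta_{\min}/2$, so $\Gamma_\varepsilon^+\ge\varepsilon\Delta_{\min}^2/(8\sigma_{\max}^2)$. Hence, for $K\ge6$ and any constant $\varepsilon$, no consistent $(1-\varepsilon)$-efficient algorithm attains $\Gamma^+_\varepsilon$ everywhere.

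## 5 Comparison with Existing Algorithms

All claims in this section hold on every instance with a unique best arm. They are proved in Appendix F.

**SHAdaVar.** The first stage of sequential halving has budget $n_1=\lfloor n/\lceil\log_2K\rceil\rfloor$ and keeps the $\lceil K/2\rceil$ arms with the highest sample means. Let $L=\log(1/\delta)$. SHAdaVar pulls the arms in turn for $K(4L+1)$ rounds. It then pulls the arm that maximizes $B_{t,i}/N_{t,i}$, with $L$ in place of $\ell$. We read $B_{t,i}$ as $\infty$ while its denominator is not positive.

**Proposition 8.** If $1\le L=o(n)$, then SHAdaVar has $p_n\ge\exp[-10L\log(n/L)]$ for all large $n$.

The choice $\delta=n^{-2}$ meets the hypotheses of Theorem 5 in the June 2023 arXiv version of Lalitha et al. (2023) for large $n$. That theorem then asserts $p_n\le e^{-\Omega(n)}$, while Proposition 8 gives $p_n\ge\exp[-20\log^2n]$. The theorem is therefore false as stated. Its proof omits the probability that a variance confidence bound fails. This issue does not affect their bounds for SHVar.

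**Other base algorithms.** No rule that learns the design in the first stage restores exponential decay.

**Proposition 9.** Let $\varepsilon\to0$ with $\varepsilon\ge n^{-1/2}$. If the first stage of sequential halving is $(1-\varepsilon)$-efficient at budget $n_1$, then $p_n\ge\varepsilon^{(1+o(1))\varepsilon n_1/2}$.

**Uniform exploration.** Wu and Zhou (2018) and Li and Wan (2026) restore exponential decay by reserving part of the budget for uniform sampling. For the G-optimal design, such a mixture loses a factor of $K-1$.

**Proposition 10.** Let $\varepsilon$ be constant. Suppose that a consistent $(1-\varepsilon)$-efficient algorithm has $N_i/n\to(1-K\gamma)\sigma_i^2/S+\gamma$ in probability on all instances, for some $\gamma\in[0,1/K]$. Then, with $o(1)$ referring to $\varepsilon\to0$,
$$\limsup_n\frac1n\log\frac1{p_n}\le(1+o(1))\frac{\varepsilon\log(1/\varepsilon)}{2(K-1)}.$$

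## 6 Related Work

The two works closest to ours come from ranking and selection. Wu and Zhou (2018) proved subexponential error decay for the OCBA allocation rule and two variants when the initial sample is small. Proposition 8 adapts their mechanism to SHAdaVar.

Li and Wan (2026) proved that, with unknown Gaussian variances, every consistent algorithm that tracks the optimal static allocation has error exponent zero. They also characterize when this happens for other target allocations, and their criterion covers exact tracking of the G-optimal design. Our lower bound uses their device of making one arm nearly noiseless, with a tuned variance. We go beyond the distinction between zero and positive exponents by finding the optimal subexponential rate, the optimal exponent under approximate tracking, and an algorithm that attains both.

The design problem alone was studied by Antos et al. (2010), Carpentier et al. (2011), and Aznag et al. (2023, 2026). Aznag et al. (2023) showed that the expected relative excess of $\max_i\sigma_i^2/N_i$ is of order $n^{-1/2}$ in the worst case, up to logarithmic factors. The range of $\varepsilon$ in Theorem 6(a) extends to within logarithmic factors of this limit. For BAI alone, Balagopalan et al. (2026) improved on the bounds of Lalitha et al. (2023) by a reduction from fixed confidence. Their algorithms are not required to follow a design.

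Exponents defined by an infimum of weighted divergences appear in Komiyama et al. (2022). Without a design constraint, Degenne (2023) and Goldberger (2026) showed that no algorithm matches the best static allocation on all instances. Theorem 6(b) gives a constrained problem in which one algorithm is optimal instance by instance.

Several of our tools are standard. The change of measure goes back to Lai and Robbins (1985). The independence of Gaussian sample means from variance-driven allocations is used by Carpentier et al. (2011) and Wu and Zhou (2018). We take the comparison of indices at an arm's last pull from Lalitha et al. (2023). Deterministic lower limits on the number of pulls appear in Antos et al. (2010), and switching to a safe rule after a failed test appears in Bubeck and Slivkins (2012).

## 7 Conclusions

With unknown variances, following the G-optimal design conflicts with finding the best arm. Giving up $w$ pulls buys a mistake probability of $(w/n)^{(1+o(1))w/2}$ and no better. A common floor on the variance estimates achieves this rate.

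Some questions remain. When $H<H'$, we only locate the constant in Theorem 6(a) between $H$ and $H'$. Our optimality claims are asymptotic, and we have not tuned VarFloor or tested it empirically. Finally, the factor $\log(1/\varepsilon)$ arises because Gaussian rewards rarely cluster tightly. Discrete ratings can repeat exactly, so we expect a different rate for them.

## A Proof of Theorem 3

**Lemma 11.** Let $E$ be an event determined by the run of an algorithm with budget $n$. Suppose that $\mathbb P_{\nu'}(E)\ge\pi>0$ and that $\sum_iN_id_i\le x$ on $E$. Then
$$\mathbb P_\nu(E)\ge\frac\pi2\exp\big[-x-\sqrt{2nv/\pi}\big].$$

*Proof.* Under $\nu'$, write a reward of arm $i$ as $\mu_i'+\sqrt{u_i}Z$, where $Z$ is standard normal. Its log-likelihood ratio of $\nu'$ to $\nu$ is
$$d_i+\frac12\Big(\frac{u_i}{\sigma_i^2}-1\Big)(Z^2-1)+\frac{(\mu_i'-\mu_i)\sqrt{u_i}}{\sigma_i^2}Z,$$
which has mean $d_i$ and variance at most $v$. So the log-likelihood ratio of the run is $\sum_iN_id_i+W$, where $W$ is a sum of $n$ martingale differences and $\mathbb E_{\nu'}[W^2]\le nv$.

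By Chebyshev's inequality, the event $E'=E\cap\{W\le\sqrt{2nv/\pi}\}$ has $\mathbb P_{\nu'}(E')\ge\pi/2$. The claim follows from $\mathbb P_\nu(E')=\mathbb E_{\nu'}[\mathbf 1_{E'}\exp(-\sum_iN_id_i-W)]$. ∎

Let $E$ be the event that $\hat I\ne1$ and $N_i\ge(1-\varepsilon)n\lambda_i(u)$ for all $i$. Then $\mathbb P_{\nu'}(E)\ge1/2$. On $E$, the numbers $N_i-(1-\varepsilon)n\lambda_i(u)$ are nonnegative and sum to $\varepsilon n$. Hence $\sum_iN_id_i\le nG_\varepsilon(\nu')$, and Lemma 11 gives the first claim.

For a consistent algorithm, the first claim applies for large $n$ to every $\nu'$ in which arm $1$ is strictly suboptimal. These instances are dense in $\mathrm{Alt}$ and $G_\varepsilon$ is continuous, which gives the second claim. ∎

## B Proof of Theorem 4

**Step 1: Number of pulls.** Round $t_0$ is always greedy. Let $T$ be the last greedy round, and set $u_i=\hat\sigma^2_{T,i}$ and $k_i=N_{T,i}-1$.

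We have $u\le B_T\le\rho u$ coordinatewise. The test in Algorithm 1 then gives $\rho^{-2}u\le B_t\le\rho^3u$ in every greedy round $t$. By Lemma 1(a),
$$\rho^{-2}U^{\varepsilon'}(u)\le U^{\varepsilon'}(B_t)\le\rho^3U^{\varepsilon'}(u).$$
Fix an arm $i$. If arm $j$ is pulled in a greedy round before $T$, then in the last such round $t$,
$$N_{T,j}-1=N_{t,j}\le N_{t,i}\frac{U_j^{\varepsilon'}(B_t)}{U_i^{\varepsilon'}(B_t)}\le\rho^5N_{T,i}\frac{\omega_j^{\varepsilon'}(u)}{\omega_i^{\varepsilon'}(u)}.$$
Otherwise $N_{T,j}=m$. Summing over $j$ gives $T-1\le Km+\rho^5N_{T,i}/\omega_i^{\varepsilon'}(u)$.

Since $1/(m-1)\le r$, we have $k_i\ge N_{T,i}/\rho$. After round $T$, every arm receives at least $(n-T)/K-1$ further pulls. With $\beta=\rho^{-6}\varepsilon'/\varepsilon$, Lemma 1(c) yields
$$k_i\ge\beta(T-t_0)\,\omega_i^\varepsilon(u),\qquad N_i\ge k_i+\frac{n-T}K.\tag4$$
By Lemma 1(b), it follows that $N_i\ge\kappa\varepsilon n/K$ almost surely.

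**Step 2: Sample means.** Fix counts $(n_i)$. The event that $N_i=n_i$ for all $i$ is determined by the running sample variances of the first $n_i$ rewards of each arm $i$. These are functions of the deviations of those rewards from their average. For Gaussian rewards, the deviations are independent of the average.

So, given $N=(N_i)$, the final sample means are independent with laws $\mathcal N(\mu_i,\sigma_i^2/N_i)$. If arm $1$ has the highest mean, the Gaussian tail bound gives
$$\mathbb P(\hat I=j\mid N)\le\exp\Big[-\frac{(\mu_1-\mu_j)^2}{2(\sigma_1^2/N_1+\sigma_j^2/N_j)}\Big].$$
Together with Step 1 and a union bound, this proves (3). It also gives $p_n\le K\,\mathbb E[e^{-M(N)}]$, where
$$M(x)=\min_{j\ne1}\frac{\Delta_j^2}{2(\sigma_1^2/x_1+\sigma_j^2/x_j)}=\inf_{\mu':\,\max_{j\ne1}\mu'_j\ge\mu'_1}\ \sum_ix_i\frac{(\mu_i'-\mu_i)^2}{2\sigma_i^2}.$$
The second form shows that $M$ is nondecreasing, homogeneous, and superadditive.

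**Step 3: Sample variances.** Let $V=\sum_ik_i\,h(u_i/\sigma_i^2)$. Then $V+M(k)=\inf_{\mu'}\sum_ik_id_i$, where $d_i$ is evaluated at means $\mu'$ and variances $u$. By (4),
$$V+M(N)\ge V+M(k)+(n-T)\Gamma^{\rm unif}\ge\beta(T-t_0)\Gamma_\varepsilon^-+(n-T)\Gamma^{\rm unif}.$$
The right side is at least $A=\beta(n-t_0)\min\{\Gamma^-_\varepsilon,\Gamma^{\rm unif}\}$. With $s=1-1/n$, we get $e^{-M(N)}\le e^{-sM(N)}\le e^{-sA}e^{sV}$.

It remains to bound $\mathbb E[e^{sV}]$. Let $X$ be $\chi^2$ with a fixed number $k$ of degrees of freedom, and let $Y=k\,h(X/k)$. The Chernoff bounds for the two tails of $X$ give $\mathbb P(Y\ge z)\le2e^{-z}$. Hence $\mathbb E[e^{sY}]\le1+2s/(1-s)\le2n$.

The vector $(k_i)$ takes at most $n^K$ values, and the reward streams are independent. Summing over these values gives $\mathbb E[e^{sV}]\le n^K(2n)^K$. Since $sA=\kappa n\min\{\Gamma^-_\varepsilon,\Gamma^{\rm unif}\}$, this proves (2). ∎

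## C Proof of Lemma 5

Write $\Lambda=\log(1/\varepsilon)$.

**Upper bound.** Let $\nu^{j,a}$ be the instance obtained from $\nu$ by adding $a$ to the mean of arm $j$ and setting its variance to $(S-\sigma_j^2)\varepsilon/\Lambda$. Then $d_i=0$ for $i\ne j$. For fixed $a$ and $\varepsilon\to0$, we have $v=O(1)$ and
$$\lambda_j(u)\le\frac\varepsilon\Lambda,\qquad2d_j=\Lambda+\log\Lambda-1-\log\frac{S-\sigma_j^2}{\sigma_j^2}+\frac{a^2}{\sigma_j^2}+o(1).\tag5$$
Therefore
$$G_\varepsilon(\nu^{j,a})\le\varepsilon\Big(1+\frac1\Lambda\Big)d_j=\phi_\varepsilon\Big(\frac{S-\sigma_j^2}{\sigma_j^2}e^{-a^2/\sigma_j^2}\Big)+o(\varepsilon).\tag6$$
Let $j$ attain $H$. Take $a=\Delta_j$ if $j\ne1$, and $a=-\Delta_1$ if $j=1$. Then $\nu^{j,a}\in\mathrm{Alt}$, so $\Gamma^+_\varepsilon\le\phi_\varepsilon(H)+o(\varepsilon)$.

**Lower bound.** The objective of $\Gamma^-_\varepsilon$ is continuous and at least $(\varepsilon/K)\sum_id_i$. The latter has compact sublevel sets, so a minimizer $(\mu',u)$ exists. Take any sequence $\varepsilon\to0$, and pass to a subsequence along which $\lambda(u)$ converges. It suffices to prove the remaining claims along this subsequence.

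*Step 1: Quiet arms.* Let $Q=\{i:\lambda_i(u)\to0\}$ and $q=|Q|$. Clearly $Q\ne[K]$. Since $\Gamma_\varepsilon^-\to0$, every arm $i\notin Q$ has $d_i\to0$, so $(\mu_i',u_i)\to(\mu_i,\sigma_i^2)$. The minimizer lies in $\mathrm{Alt}$, so $Q\ne\emptyset$. Also, $\sum_iu_i\to R=\sum_{i\notin Q}\sigma_i^2$.

Let $x_i=(1-\varepsilon)\lambda_i(u)$ and $x=\sum_{i\in Q}x_i$. For $i\in Q$, we have $u_i=(1+o(1))x_iR$ and thus
$$2d_i=\log\frac{\sigma_i^2}{x_iR}-1+\frac{(\mu_i'-\mu_i)^2}{\sigma_i^2}+o(1).\tag7$$

*Step 2: The quiet arms share the allowance equally.* Taking a singleton from $Q$ in Lemma 1(b) shows that $\theta\to0$. So eventually $\omega^\varepsilon_i(u)=x_i$ for $i\notin Q$, and $\sum_{i\in Q}\omega^\varepsilon_i(u)=\varepsilon+x$. By (7), for a constant $C$,
$$2\Gamma_\varepsilon^-\ge(\varepsilon+x)\Big(\log\frac1{\varepsilon+x}-C\Big).$$
The function $z(\log(1/z)-C)$ increases near zero. If $x\ge c\varepsilon$ infinitely often for some $c>0$, then along those terms $2\Gamma_\varepsilon^-\ge(1+c-o(1))\varepsilon\Lambda$. This contradicts the upper bound, so $x=o(\varepsilon)$. Since $\theta\ge\varepsilon/K$, eventually $\omega_i^\varepsilon(u)=\theta=(\varepsilon+x)/q$ for all $i\in Q$.

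*Step 3: Expansion.* Let $g$ be the geometric mean of $\sigma_i^2$ over $Q$. By (7) and the inequality of arithmetic and geometric means,
$$2\Gamma_\varepsilon^-\ge(\varepsilon+x)\Big[\log\frac1x-1-\log\frac R{qg}+\frac1q\sum_{i\in Q}\frac{(\mu_i'-\mu_i)^2}{\sigma_i^2}+o(1)\Big].$$
There are two cases.

- If $Q=\{j\}$, all other means converge to their true values. Membership in $\mathrm{Alt}$ forces $|\mu_j'-\mu_j|\ge\Delta_j-o(1)$. Set $\bar H=H$.
- If $q\ge2$, let $i$ and $j$ be the two least noisy arms in $Q$. Then $g\ge\sigma_i\sigma_j$ and $R\le S-\sigma_i^2-\sigma_j^2$, so $R/(qg)\le H'$. Set $\bar H=H'$.

In both cases, the bracket is at least $\log(1/x)-1-\log\bar H+o(1)$. Write $x=z\varepsilon/\Lambda$. Since $x=o(\varepsilon)$, eventually $x\log(1/x)\ge x\Lambda=z\varepsilon$. Hence
$$2\Gamma_\varepsilon^-\ge\varepsilon\big[\Lambda+\log\Lambda-\log\bar H+(z-1-\log z)\big]-o(\varepsilon)\ge2\phi_\varepsilon(\bar H)-o(\varepsilon).\tag8$$
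This proves the lower bound.

**Equality.** Let $H>H'$. If $q\ge2$, then (8) contradicts the upper bound. So $Q=\{j\}$, and by Step 2 the minimizer eventually has
$$\omega_i^\varepsilon(u)=(1-\varepsilon)\lambda_i(u)+\varepsilon\mathbf 1\{i=j\}.$$
Moreover, $d_j\to\infty$ while all other $d_i\to0$, so eventually $d_j=\max_id_i$. At the minimizer, the objective of $\Gamma^-_\varepsilon$ then equals $G_\varepsilon$. This gives $\Gamma_\varepsilon^+\le\Gamma^-_\varepsilon$. ∎

## D Proof of Theorem 6

(a) Let $j$ attain $H$ and fix $\zeta>0$. Take $a=\Delta_j+\zeta$ if $j\ne1$, and $a=-\Delta_1-\zeta$ if $j=1$. In $\nu^{j,a}$, arm $1$ is suboptimal by $\zeta$, and the variances are bounded uniformly in $n$. By consistency, Theorem 3 applies for large $n$. Since $\sqrt{nv}=o(\varepsilon n)$, (6) gives
$$\log\frac1{p_n}\le n\,\phi_\varepsilon\Big(\frac{S-\sigma_j^2}{\sigma_j^2}e^{-(\Delta_j+\zeta)^2/\sigma_j^2}\Big)+o(\varepsilon n).$$
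As $\zeta$ is arbitrary, the lower bound follows.

For VarFloor, $\varepsilon'>0$ for large $n$. Efficiency and consistency follow from Lemma 2 and (3). Eventually $\Gamma_\varepsilon^-\le\Gamma^{\rm unif}$, so (2) gives $\log(1/p_n)\ge\kappa n\Gamma_\varepsilon^--O(\log n)$. The assumption on $\varepsilon$ implies $(r+r^2/\varepsilon)\Lambda\to0$, and so $(1-\kappa)\Gamma^-_\varepsilon=o(\varepsilon)$. Lemma 5 completes the proof.

(b) By Lemma 5, $\Gamma^-_\varepsilon=\Gamma^+_\varepsilon\le\Gamma^{\rm unif}$ for all small $\varepsilon$. For constant $\varepsilon$, we have $\kappa\to1$. The claim follows from Theorems 3 and 4. ∎

## E Proof of Theorem 7

Choose $a\in(0,1)$ small and then $\Delta$ large, so that
$$\Big(\frac\varepsilon{K-1}+a\Big)\Big(h(a)+\frac{(\Delta+1)^2}2\Big)<c\Delta^2.\tag9$$
In $\nu'$, let arm $K$ be $\mathcal N(0,1)$ and all other arms be $\mathcal N(-1,a)$. For large $n$, with probability at least $1/2$ under $\nu'$, we have $\hat I=K$ and
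$$N_K\ge\frac{(1-\varepsilon)n}{1+(K-1)a}\ge n\big(1-\varepsilon-(K-1)a\big).$$
Hence, for some $j<K$, the event that $\hat I=K$ and $N_j\le n(\varepsilon/(K-1)+a)$ has probability at least $1/(2K)$. One $j$ works for infinitely many $n$.

Obtain $\nu$ from $\nu'$ by replacing arm $j$ with $\mathcal N(\Delta,1)$. Then arm $j$ is best, $\Delta_{\min}=\Delta$, and $\sigma_{\max}=1$. The only nonzero divergence is $d_j=h(a)+(\Delta+1)^2/2$. Lemma 11 and (9) give the claim. ∎

## F Proofs of Propositions 8–10

**Proposition 8.** By the strong law of large numbers, there are constants $a,b>0$ such that, with probability at least $1/2$, both of the following hold:

- All running sample variances of arm $2$, from two rewards on, are at least $a$.
- All running means of arms $2,\dots,K$ exceed $-b$.

On this event, the index of arm $2$ is always at least $a/n$.

Let $k=\lceil16L\rceil$ and $s=\sqrt{ak/n}$. Consider the independent event that the first $k+1$ rewards of arm $1$ lie in $[-b-s,-b]$. Its probability is at least $(cs)^{k+1}$ for a constant $c>0$.

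Initialization pulls arm $1$ at most $k+1$ times. If the arm reaches $k+1$ pulls, its sample variance is at most $s^2/2$, and the denominator of its confidence bound is at least $1/2$. Its index is then at most $s^2/(k+1)<a/n$, so it is not pulled again in this stage. On both events, arm $1$ therefore has the lowest sample mean and is eliminated. For large $n$,
$$\log\frac1{p_n}\le\frac{k+1}2\log\frac nk+O(k)\le10L\log\frac nL.\qquad∎$$

**Proposition 9.** Take $\nu'=\nu^{1,a}$ with $a=\min_i\mu_i-1-\mu_1$. Under $\nu'$, efficiency holds in the first stage with probability at least $3/4$. On that event, $1\le N_1\le\varepsilon n_1(1+1/\Lambda)$ by (5), and all other arms receive $\Omega(n)$ pulls.

The variance of arm $1$ tends to zero, so all of its running means are within $1/3$ of $\mu'_1$ with probability tending to one. By the strong law, the same holds for the other arms at all sample sizes of order $n$ or more. So for large $n$, with probability at least $1/2$, efficiency holds and arm $1$ is eliminated.

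Apply Lemma 11 to the first stage. By (5), $d_1=(1+o(1))\Lambda/2$. Since $\sqrt{n_1v}=o(\varepsilon n_1\Lambda)$, the claim follows. ∎

**Proposition 10.** Efficiency on instances with $\sigma_1^2/S\to1$ forces $1-(K-1)\gamma\ge1-\varepsilon$, so $\gamma\le\varepsilon/(K-1)$.

Take $\nu'=\nu^{2,a}$ with $a=\Delta_2+1$. By (5), with probability tending to one under $\nu'$, we have $\hat I\ne1$ and $N_2\le n(\gamma+2\varepsilon/\Lambda)$. By Lemma 11, the exponent is at most
$$\Big(\gamma+\frac{2\varepsilon}\Lambda\Big)d_2\le(1+o(1))\frac{\varepsilon\Lambda}{2(K-1)}.\qquad∎$$
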